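# Cumulative Incidence Function Estimation Under Healthy-Volunteer Selection, Based on Biobank Data Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who join a biobank are healthier than those who decline. Estimators of the cumulative incidence function (CIF) that adjust only for delayed entry inherit this bias, and the usual remedy requires a representative reference sample. We show that the biobank can supply its own correction. Participation may depend in an unknown way on age and current health, and nothing is known about nonparticipants. The information comes from the years of life that older recruits report retrospectively and younger recruits pass through under follow-up. We give a necessary and sufficient condition for identification, without a Markov assumption. When health is continuous and unmeasured but drives a recorded contact process, the only obstruction is a function of current health that stays fixed as a person ages. When health is recorded at entry in finitely many classes, possibly with unknown misclassification, identification implies that a least-squares CIF estimator is root-$n$ consistent, with valid simultaneous confidence bands. With exactly recorded classes and fixed follow-up, its variance can be brought arbitrarily close to the semiparametric information bound.

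**Keywords:** Calibration, Delayed entry, Healthy-volunteer bias, Illness-death model, Prevalent cases, Semiparametric efficiency.

## 1. Introduction

Our subject is the risk of a disease in a population that is seen only through the volunteers of a biobank. The setting is the illness-death model. A person may be diagnosed at age $T_1$, and dies at age $T_2$, with or without a diagnosis. As in Xu et al. (2010), $T_1=\infty$ if death comes first. The target is the CIF among those who reach a given age $a$,

$$G_1(t\mid T_2>a)=\Pr(T_1\le t\mid T_2>a),\qquad t\in[0,\tau],$$

where $\tau$ is the oldest age studied.

A biobank recruits people between two ages $c_L$ and $c_U$, which are 40 and 69 in the UK Biobank (UKB). It records their past diagnoses and then follows them. Cases diagnosed before recruitment are called prevalent, and those diagnosed afterwards incident.

The estimator of Aalen and Johansen (1978), adjusted for delayed entry, uses incident cases only. Chang and Tzeng (2006) and Vakulenko-Lagun et al. (2017) brought in prevalent cases by inverse probability weighting. Gorfine, Zucker and Shoham (2025), henceforth GZS, did so under weaker requirements on follow-up by conditioning on age at death. Zucker and Gorfine (2026) then included the cases who are still alive when follow-up ends. In the last two papers the prevalent cases serve two purposes: they reduce variance, and they extend the CIF to ages below $c_L$.

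All these methods treat the recruits of a given age as a random sample of the people alive at that age. In the UKB this is far from true. Only 5.5% of those invited took part, and at ages 70–74 their mortality was roughly half that of the general population (Fry et al., 2017). Current corrections reweight the cohort to a census or a health survey (Schoeler et al., 2023; van Alten et al., 2024), so they can use only variables that the reference also measures. Alternatively, assumed limits on the selection probabilities give bounds (Miratrix et al., 2018; Tudball et al., 2023). Benonisdottir and Kong (2023) study participation without external data, but their method concerns genotypes and relies on Mendelian transmission.

This paper shows that prevalent cases serve a third purpose: they identify the volunteer bias. Consider people recruited at 40 and at 50. Both groups describe the same decade of life, one prospectively and one retrospectively. The first group was selected on health at 40 and the second on health at 50, so the two descriptions are distorted in different ways. The correct weights make them agree, and we determine exactly when no other weights do. The results are as follows.

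1. Theorem 1 characterizes identification of the CIF. Theorem 2 gives sufficient conditions involving only the illness-death history and the health class at entry. It also shows that identification can fail completely without the onset ages of prevalent cases.
2. Theorem 3 gives a necessary and sufficient condition when health is an arbitrary unmeasured intensity process.
3. Theorems 4 and 5 turn identification into root-$n$ estimation, confidence bands and efficiency.

Several ingredients have precedents. Vardi (1985) pooled biased samples with known weight functions, and Gilbert et al. (1999) allowed unknown parametric ones. Hirano et al. (2001) corrected attrition with a representative refreshment sample, whereas here no sample is representative. Schnell and Kenah (2024) give graphical criteria for combining samples selected on different variables. Our identification argument is related to compatible conditional distributions (Arnold and Press, 1989) and to measurable separability (Florens et al., 1990). We handle misclassification by the proxy argument of Miao et al. (2018). The estimator combines calibration (Deville and Särndal, 1992) with the optimal weighting of Chamberlain (1992). The device of splitting the population by age at death comes from GZS.

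## 2. CIF Estimators

Let $X$ be a person's *record* before age $\tau$. It consists of $T_1$, $T_2$ and any other dated events, such as other diagnoses, and it ends at death. An event that does not occur before $\tau$ is given the age $\infty$. Let $\mathcal F_c$ be the $\sigma$-field generated by the record before age $c$, with $\mathcal F_c=\mathcal F_\tau$ for $c>\tau$.

Let $Z_r\in\{1,\dots,k\}$ be the person's health class at age $r$, with $Z_r=0$ once the person has died. We write $P$ and $E$ for probability and expectation in the population, conditional on $T_2>c_L$, and $Pf$ for $Ef(X)$. No model is imposed on the joint law of $X$ and $Z$.

An invitation is issued at age $R\in(c_L,c_U)$, and follow-up ends at age $C=R+D$. The variables $R$, $D$ and $(X,Z)$ are independent in the population, and $\ell$ is the upper end of the support of $D$. Censoring is administrative, so $C$ is known also for those who die. Participation follows

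$$\Pr(\text{participates}\mid X,Z,R,D)=\pi(R,Z_R)\,I(T_2>R),\tag{1}$$

where $\pi$ is an unknown positive function. We write $P^*$ and $E^*$ for the law among participants.

The baseline assessment assigns each participant a class, coded as an indicator vector $W\in\mathbb R^k$. It may be wrong:

$$P^*(W_w=1\mid X,Z,R,D)=M_{w,Z_R}(R),\tag{2}$$

where $M(r)$ is an unknown invertible matrix. For $n$ independent participants we observe $R_i$, $C_i$, $W_i$ and the record before age $C_i$.

Assumptions A.1–A.4 are listed in Appendix 1. The first two formalize the model above, A.3 says that the classes have linearly independent record distributions, and A.4 is a Lipschitz condition in age.

### 2.1 Estimators That Adjust for Left Truncation Only

Ordinary left truncation is the case of (1) in which $\pi(r,z)$ does not depend on $z$. The Aalen-Johansen estimator then recovers the population hazards from the risk sets. The GZS estimator uses the fact that, given $T_2$, the recruitment age says nothing about $T_1$.

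In general, the law of $(T_1,T_2)$ among those recruited at age $r$ is the survivors' law reweighted by $E\{\pi(r,Z_r)\mid T_1,T_2\}$. This factor distorts the hazards and links $R$ to $T_1$, so both arguments fail. Section 4 illustrates the resulting bias.

### 2.2 What the Data Identify

Let $\mathcal V_r$ be the set of bounded $\mathcal F_{r+\ell}$-measurable functions that vanish on $\{T_2\le r\}$. These are the functions of the record that can be studied in people recruited at age $r$. Put

$$P_{r,z}f=E\{f(X)I(Z_r=z)\},\qquad \bar\pi(r)=E\{\pi(r,Z_r)I(T_2>r)\}.$$

For $f\in\mathcal V_r$, equations (1) and (2) give

$$E^*\{f(X)W\mid R=r\}=\bar\pi(r)^{-1}M(r)\,\big(\pi(r,z)P_{r,z}f\big)_{z=1}^k .\tag{3}$$

The data determine the left side, because $D$ is independent of everything else. Conversely, the left side and the laws of $R$ and $D$ under $P^*$ determine the law of the data.

The $k$ functionals on the left of (3) span the same space as $P_{r,1},\dots,P_{r,k}$, and this space contains $P=\sum_zP_{r,z}$. Each recruitment age therefore confines the population law to a known space of dimension at most $k$. The question is what these spaces have in common.

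Call a bounded measurable function $u(r,z)$ a *hidden tilt* if, for all $r<s<r+\ell$ in some set $\mathcal A\subset(c_L,c_U)$ of full measure,

$$E\big[\{u(r,Z_r)-u(s,Z_s)\}f(X)\big]=0\qquad\text{for all }f\in\mathcal V_r\cap\mathcal V_s.\tag{4}$$

Constants are hidden tilts. Call a law of the record *compatible* with the data if it belongs to some population and participation mechanism that satisfy A.1–A.2 and generate the same law of the data.

**Theorem 1.** *Assume A.1–A.2. Each hidden tilt $u$ determines a bounded function $h_u$ of the record, unique almost surely, such that $E(h_uf)=E\{u(r,Z_r)f\}$ for almost every $r$ and all $f\in\mathcal V_r$. Every compatible law has the form $h_u\,dP$. If $\inf u>0$, the law proportional to $h_u\,dP$ is compatible. Consequently:*

*(a) For $a\in[c_L,c_U]$, $G_1(t\mid T_2>a)$ is identified if and only if $\operatorname{Cov}\{h_u,I(T_1\le t)\mid T_2>a\}=0$ for every hidden tilt $u$.*

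*(b) Under A.3, the law of the record is identified if and only if every hidden tilt is constant almost everywhere.*

For a given pair of ages, (4) has $2k$ unknowns and one equation for every $f$. It has nonconstant solutions if part of $Z$ never changes, as with sex. Otherwise it is typically overdetermined, even when the record is just $(T_1,T_2)$.

To make this concrete, suppose that each class contains only disease-free people or only diagnosed people. For $r<s<r+\ell$, define the *overlap*

$$\mathcal O=\{r<T_1\le s<T_2\}.$$

These people are incident cases if recruited at $r$ and prevalent cases if recruited at $s$. Say that some classes at age $x\in\{r,s\}$ are *distinguishable in the overlap* if the corresponding measures $P(\,\cdot\,\cap\mathcal O\cap\{Z_x=z\})$ are linearly independent on $\mathcal F_{r+\ell}$.

**Theorem 2.** *Let the record be $(T_1,T_2)$ and assume A.1–A.4. Its law is identified if (a) or (b) holds for a set of pairs $r<s<r+\ell$ of positive measure.*

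*(a) There is one disease-free class, and the diagnosed classes at age $s$ are distinguishable in the overlap.*

*(b) The disease-free classes at age $r$ are distinguishable in the overlap, and $\{T_1\le r,\,T_2>s\}$ has positive probability. Conditional on this event:*

- *$(T_1,Z_r,Z_s,T_2)$ is a Markov chain;*
- *the laws of $T_1$ given the different values of $Z_r$ are linearly independent, as are the laws of $T_2\wedge(r+\ell)$ given the different values of $Z_s$;*
- *the bipartite graph of possible transitions $Z_r\to Z_s$ between diagnosed classes is connected.*

*In contrast, suppose that $Z$ is a Markov process and that prevalent cases report their status but not their onset age. Then every mixture of the curves $\Pr(T_1\le t\mid Z_{c_L}=z)$ with positive weights is a possible value of $G_1(t\mid T_2>c_L)$.*

The three listed conditions in (b) hold automatically when there is one diagnosed class. In that case the prevalent cases correct the selection among the incident ones.

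If $k=2$ and $Z$ is disease status, condition (a) only requires $P(\mathcal O)>0$. Diagnosed and disease-free people may then volunteer at two unrelated, unknown, age-dependent rates.

### 2.3 Health That Is Never Measured

In this subsection there is no baseline assessment and there are no classes. The record consists of $T_1$, $T_2$ and $p$ counting processes $N$ of health-care contacts. Let $\Lambda_t\in[0,\infty)^p$ be an unobserved right-continuous process with left limits, equal to zero from death onwards. Given $(T_1,T_2,\Lambda)$, the components of $N$ are independent Poisson processes with intensities $\Lambda$. The law of $(T_1,T_2,\Lambda)$ is unrestricted. Participation follows (1) with

$$Z_r=\big(I(T_1\le r),\,\Lambda_r\big).$$

Call a measurable $u$ a *permanent trait* if $u(r,Z_r)=u(s,Z_s)$ almost surely on $\{T_2>s\}$, for all $r<s<r+\ell$ in a set of full measure. Call it constant if $u(r,Z_r)$ almost surely equals one fixed number on $\{T_2>r\}$, for almost every $r$.

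**Theorem 3.** *In this model, assume A.1 and that $\pi$ is measurable and bounded away from zero. The law of the record, and with it the whole CIF, is identified if every permanent trait is constant. If some permanent trait is not constant, the law of the record is not identified.*

The condition allows lifelong frailty. For example, let $\log\Lambda_t$ be a lifelong random effect plus an independent nondegenerate Ornstein–Uhlenbeck process. Let the hazards of diagnosis and death be any positive bounded functions of the random effect and the past path. Among survivors to $s$, the pair $(\Lambda_r,\Lambda_s)$ then has a positive density for each of the three possible patterns of disease status. Hence every permanent trait is constant. Selection on current health produces a cohort of low lifelong frailty, and this lasting bias is identified as well.

### 2.4 The Proposed Estimator

We return to the model (1)–(2) and fix $a\in(c_L,c_U]$. Divide the recruitment ages into bands $\mathcal I_j=(a_{j-1},a_j]$, $j=1,\dots,J$, with $a=a_{j_0}$ for some $j_0$, and set $a_{J+1}=\infty$. Choose follow-up ages $b_j<a_{j-1}+\ell$, with $a_{j+1}<b_j\le\tau$ for $j<J$ and $b_J=\tau$.

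Let $\mathcal V_{(j)}$ be the bounded $\mathcal F_{b_j}$-measurable functions that vanish on $\{T_2\le a_j\}$. For each band choose a vector $\phi_j$ of *features* in $\mathcal V_{(j)}$, linearly independent in $L^2(P)$. Natural features are indicators of onset-age intervals, of other diagnoses and of survival. Require that $I(T_2>a)$ lie in the span of $\phi_{j_0}$. We call these choices a *system*.

Different bands share features. Let $\phi$ be a basis of the span of all of them, and write

$$\phi_j=A_j\phi,\qquad I(T_2>a)=\iota^\top\phi,\qquad P_af=\frac{Pf}{P(T_2>a)},\qquad \mu=P_a\phi .$$

Below, $j$ always denotes the band containing the recruitment age. Put $W^\circ=W\,I(C\ge b_j)$ and

$$\Gamma(r)=E^*(\phi_jW^{\circ\top}\mid R=r),\qquad \beta(r)=\frac{\bar\pi(r)\,M(r)^{-\top}\big(1/\pi(r,z)\big)_{z=1}^k}{P(T_2>a)\,P(D\ge b_j-r)} .$$

By (3), the weight $q=W^{\circ\top}\beta(R)$ satisfies

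$$E^*(qf\mid R=r)=P_af\quad(f\in\mathcal V_{(j)}),\qquad\text{and so}\qquad \Gamma(r)\beta(r)=A_j\mu.\tag{5}$$

These equations are linear in the unknowns $\beta(\cdot)$ and $\mu$. We use the following rank condition, which can be expressed through the law of the data.

**(R)** The matrix $\Gamma(r)$ has rank $k$, with smallest singular value bounded away from zero. The only vectors $\nu$ for which $A_j\nu$ lies in the column space of $\Gamma(r)$ for almost every $r$ are the multiples of $\mu$.

Split each band into $H$ bins of equal length. For a bin $B$ containing $n_B$ participants, let $\widehat\Gamma_B$ be the bin mean of $\phi_j(X_i)W_i^{\circ\top}$. Minimize

$$\sum_B n_B\,(\widehat\Gamma_B\beta_B-A_j\nu)^\top\widehat\Omega_B^{-1}(\widehat\Gamma_B\beta_B-A_j\nu)\qquad\text{subject to }\iota^\top\nu=1\tag{6}$$

over $\nu$ and the $\beta_B$, in two passes.

1. Take $\widehat\Omega_B$ to be the identity. This gives pilot weights $\tilde q_i=W_i^{\circ\top}\tilde\beta_B$.
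2. Take $\widehat\Omega_B$ to be the bin mean of $\tilde q_i^2\phi_j\phi_j^\top$. This gives $\widehat\mu$ and $\widehat\beta_B$.

The final weights are

$$\widehat w_i=W_i^{\circ\top}\widehat\beta_B+\tilde q_i^2\,\phi_j(X_i)^\top\widehat\Omega_B^{-1}(A_j\widehat\mu-\widehat\Gamma_B\widehat\beta_B).\tag{7}$$

The mean of $\widehat w_i\phi_j(X_i)$ equals $A_j\widehat\mu$ in every bin. After weighting, all recruitment ages thus agree on the features that they share.

Finally, write $I(T_1\le t,T_2>a)=\sum_{j\ge j_0}f_{t,j}$, where

$$f_{t,j_0}=I(T_1\le t\wedge a_{j_0+1},\,T_2>a),\qquad f_{t,j}=I(a_j<T_1\le t\wedge a_{j+1})\quad(j>j_0).$$

Each $f_{t,j}$ belongs to $\mathcal V_{(j)}$. With $n_j$ participants in band $j$, the proposed estimator is

$$\widehat G_1(t)=\sum_{j\ge j_0}\frac1{n_j}\sum_{i:\,R_i\in\mathcal I_j}\widehat w_i\,f_{t,j}(X_i).\tag{8}$$

It requires no separate estimate of $\pi$, $M$ or the censoring distribution, and it covers ages below $c_L$.

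A sequence of systems is called *exhaustive* if the bands shrink and the features fill out $\mathcal V_r$. The precise definition is in Appendix 2.

**Theorem 4.** *Assume A.1–A.4.*

*(a) If (R) holds, $H/n^{1/4}\to\infty$ and $H/n^{1/2}\to0$, then $\sqrt n\{\widehat G_1(\cdot)-G_1(\cdot\mid T_2>a)\}$ converges weakly in $\ell^\infty[0,\tau]$ to a mean-zero Gaussian process. The intervals and bands of Section 3 have asymptotically correct coverage.*

*(b) The law of the record is identified if and only if (R) holds for some system. In that case (R) holds for all but finitely many systems of any exhaustive sequence.*

**Theorem 5.** *Assume A.1–A.4 and that the law of the record is identified. Suppose that classes are recorded without error and that $D=\ell$ is constant. Fix $t$, and take an exhaustive sequence in which the features of band $j$ span $f_{t,j}$. Along this sequence, the asymptotic variance of $\widehat G_1(t)$ decreases to the semiparametric information bound for $G_1(t\mid T_2>a)$ in the model A.1–A.2 with these $M$ and $D$.*

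## 3. CIF Point-wise Confidence Intervals and Simultaneous Confidence Band

Define the following functions of $r$:

$$\Omega=E^*(q^2\phi_j\phi_j^\top\mid R=r),\qquad \Xi=(\Gamma^\top\Omega^{-1}\Gamma)^{-1}\Gamma^\top\Omega^{-1},\qquad K=\Omega^{-1}-\Omega^{-1}\Gamma\,\Xi .$$

The matrix $K$ is symmetric and positive semidefinite, and its null space is the column space of $\Gamma$. Let the columns of $Q$ be a basis of $\iota^\perp$, and put

$$\Sigma=E^*\{A_j^\top K(R)A_j\},\qquad \Sigma^-=Q(Q^\top\Sigma Q)^{-1}Q^\top,$$

$$\xi=q\phi_j-A_j\mu,\qquad \psi=\Sigma^-A_j^\top K(R)\,\xi .$$

For $f\in\mathcal V_{(j)}$, define the row vectors

$$\gamma_f=E^*(fW^{\circ\top}\mid R=r),\qquad \omega_f=E^*(q^2f\phi_j^\top\mid R=r),\qquad L_f=\gamma_f\,\Xi+\omega_fK .$$

Appendix 2 shows that, uniformly in $t$,

$$\widehat G_1(t)-G_1(t\mid T_2>a)=\frac1n\sum_{i=1}^n\Psi_i(t)+o_p(n^{-1/2}),\tag{9}$$

where, with $f=f_{t,j}$ in the $j$th term,

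$$\Psi(t)=\sum_{j\ge j_0}\left[\frac{I(R\in\mathcal I_j)}{P^*(R\in\mathcal I_j)}\{qf-P_af-L_f(R)\xi\}+E^*\{L_f(R)\mid R\in\mathcal I_j\}A_j\psi\right].$$

Obtain $\widehat\Psi_i(t)$ by substituting the bin means and the estimates above, and let $s^2(t)=n^{-1}\sum_i\widehat\Psi_i(t)^2$. Where $\operatorname{Var}\Psi(t)>0$, a point-wise interval is

$$\widehat G_1(t)\pm\Phi^{-1}(1-\alpha/2)\,s(t)/\sqrt n .$$

For a band, take an interval $[\tau_1,\tau_2]$ on which $\operatorname{Var}\Psi(t)$ is bounded away from zero. Following Nair (1984) and Lin et al. (1994), draw independent standard normal multipliers $\zeta_i$. Let $\kappa_\alpha$ be the conditional $1-\alpha$ quantile of

$$\sup_{t\in[\tau_1,\tau_2]}\Big|n^{-1/2}\sum_i\zeta_i\widehat\Psi_i(t)\Big|\Big/s(t).$$

The band is $\widehat G_1(t)\pm\kappa_\alpha s(t)/\sqrt n$.

## 4. A Numerical Example

The following is an exact population calculation. Suppose that nobody dies between 40 and 50, and that the population at age 40 is as follows.

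| Class at 40 | Share | Participation rate | Onset in (40,45] | Onset in (45,50] |
|---|---|---|---|---|
| Robust | 70% | 8% | 1% | 2% |
| Frail | 28% | 3% | 10% | 10% |
| Diagnosed | 2% | 2% | – | – |

The true CIF at 50 is $2+3.5+4.2=9.70\%$. Among those recruited at 40 it is $5.80\%$. The Aalen-Johansen estimator in this group converges to $5.22\%$, whereas its own target, the risk among those disease-free at 40, is $7.86\%$.

Now suppose that diagnosed 50-year-olds volunteer at one common unknown rate. Their onset ages fall in the three intervals in the ratio $2:3.5:4.2$. The unknown shares $x_1,x_2,x_3$ of the three classes at 40 must therefore satisfy

$$(x_3,\ 0.01x_1+0.1x_2,\ 0.02x_1+0.1x_2)\ \propto\ (2,\ 3.5,\ 4.2),\qquad x_1+x_2+x_3=1.$$

The unique solution is $(0.70,0.28,0.02)$, which returns $9.70\%$.

Suppose further that half of the frail are recorded as robust. Reweighting to a perfect census of the recorded classes, whose shares are $(0.84,0.14,0.02)$, gives $8.32\%$. The equations above, written with the risks of the recorded classes, give the weights $(0.7525,0.2275,0.02)$ and again return $9.70\%$.

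## 5. Concluding Remarks

Staggered entry and retrospective histories allow a biobank to measure its own selection on current health. What they cannot reveal is selection acting directly on traits that never change. Many such traits, including sex and education, appear in a census. One can apply the present method within those strata and use the census to combine them.

The method has limitations. Like the estimators of GZS and of Zucker and Gorfine (2026), it assumes accurate onset ages and no birth-cohort effects. A violation of either could be mistaken for selection. If health changes very slowly, $Q^\top\Sigma Q$ is nearly singular and the variance is large, and our asymptotic results are not uniform over such populations. Theorem 3 concerns identification only. Root-$n$ estimation is proved for $a>c_L$, and efficiency only in the setting of Theorem 5. We have not studied finite-sample performance or analysed UKB data.

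## Appendix 1: Identification Proofs

The record takes values in a standard Borel space, and $Z$ is jointly measurable. The assumptions are:

**A.1** In the population, $R$, $D$ and $(X,Z)$ are independent. The density of $R$ is bounded away from zero on $(c_L,c_U)$. The support of $D>0$ has upper end $\ell<\infty$, with $c_U<\tau<c_U+\ell$. Also $P(T_2>c_U)>0$.

**A.2** Equations (1) and (2) hold with measurable $\pi$ and $M$, with $\inf\pi>0$, and with $M(r)^{-1}$ bounded.

**A.3** For each $r\in[c_L,c_U]$, the functionals $P_{r,1},\dots,P_{r,k}$ are linearly independent on $\mathcal V_r$.

**A.4** On $[c_L,c_U]$, $P(Z_r\ne Z_s)$ is at most a constant times $|r-s|$, and $\pi(\cdot,z)$ and $M(\cdot)$ are Lipschitz. The function $d\mapsto P(D\ge d)$ is Lipschitz on $[0,\ell)$.

The first lemma joins the information from different recruitment ages by splitting on age at death.

**Lemma 1.** *Let $\mathcal A\subset(c_L,c_U)$ have full measure. For $r\in\mathcal A$, let $h_r$ be integrable, $\mathcal F_{r+\ell}$-measurable and zero on $\{T_2\le r\}$. Suppose that $E(h_rf)=E(h_sf)$ whenever $r,s\in\mathcal A$, $|r-s|<\ell$ and $f\in\mathcal V_r\cap\mathcal V_s$. Choose $r_0>r_1>\cdots$ in $\mathcal A$ tending to $c_L$, with $r_0+\ell>\tau$ and $r_{j-1}-r_j<\ell$ for $j\ge1$, and set $r_{-1}=\infty$. Then*

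$$h=\sum_{j\ge0}h_{r_j}I(r_j<T_2\le r_{j-1})\tag{10}$$

*satisfies $E(hf)=E(h_rf)$ for all $r\in\mathcal A$ and $f\in\mathcal V_r$.*

*Moreover, two finite signed measures on $\{T_2>c_L\}$ that agree on $\mathcal V_r$ for almost every $r$ are equal.*

*Proof.* If $r\ge r_0$, then $\mathcal V_r\subset\mathcal V_{r_0}$ and the first claim is immediate. Proceed by induction on $j$. Take $r\in[r_j,r_{j-1})$ and $f\in\mathcal V_r$, and split $f$ into

$$f'=fI(T_2>r_{j-1}),\qquad f''=fI(T_2\le r_{j-1}).$$

The function $f'$ lies in $\mathcal V_r\cap\mathcal V_{r_{j-1}}$, so $E(hf')=E(h_{r_{j-1}}f')=E(h_rf')$ by induction. Since the record ends at death and $r_{j-1}<r_j+\ell$, the function $f''$ lies in $\mathcal V_r\cap\mathcal V_{r_j}$. Hence $E(hf'')=E(h_{r_j}f'')=E(h_rf'')$.

For the last claim, choose the $r_j$ among the ages where the measures agree. For any bounded $f$, each piece $fI(r_j<T_2\le r_{j-1})$ belongs to $\mathcal V_{r_j}$. ∎

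For rational $x<y$, let $\mathcal V(x,y)$ be the bounded $\mathcal F_y$-measurable functions that vanish on $\{T_2\le x\}$. If $r\le s<r+\ell$ and $f\in\mathcal V_r\cap\mathcal V_s$, martingale convergence gives

$$E(f\mid\mathcal F_y)\,I(T_2>x)\to f\quad\text{in }L^2(P)\quad\text{as }x\downarrow s,\ y\uparrow r+\ell.\tag{11}$$

**Lemma 2.** *Under A.3–A.4, finitely many open intervals $U$ with the following property cover $[c_L,c_U]$. There are rationals $\sup U<x<y<\inf U+\ell$ and functions $f_1,\dots,f_k\in\mathcal V(x,y)$ such that the matrix $(P_{r,z}f_l)_{l,z}$ has a bounded inverse on $U\cap[c_L,c_U]$. The $f_l$ may be taken from any $L^2(P)$-dense subset of $\mathcal V(x,y)$.*

*A hidden tilt that vanishes at one age of its set $\mathcal A$ vanishes on all of $\mathcal A$.*

*Proof.* At a given $r$, A.3 provides $k$ functions in $\mathcal V_r$ with an invertible matrix. By (11) with $s=r$, invertibility is preserved when they are replaced by suitable members of $\mathcal V(x,y)$, with $r<x<y<r+\ell$. By A.4 the entries are Lipschitz in the age, so the inverse is bounded on a neighbourhood of $r$. Compactness gives the finite cover.

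Suppose that $u(r,\cdot)=0$ and that $r,s\in U\cap\mathcal A$. Then (4) gives $\sum_zu(s,z)P_{s,z}f_l=0$ for every $l$, so $u(s,\cdot)=0$. Repeat this along overlapping intervals. ∎

**Proof of Theorem 1.** Apply Lemma 1 to $h_r=E\{u(r,Z_r)I(T_2>r)\mid\mathcal F_{r+\ell}\}$. This gives the existence and uniqueness of $h_u$, and shows that $\inf u\le h_u\le\sup u$.

Suppose that a primed model generates the same data. Applying (3) in that model gives, for almost every $r$ and all $f\in\mathcal V_r$,

$$P'f=v(r)^\top E^*(fW\mid R=r),\qquad v(r)=\bar\pi'(r)M'(r)^{-\top}\big(1/\pi'(r,z)\big)_z .$$

Applying (3) in the true model turns this into $P'f=E\{u(r,Z_r)f\}$, where

$$u(r,z)=\pi(r,z)\{M(r)^\top v(r)\}_z/\bar\pi(r).$$

This function is bounded, by A.1–A.2. Since $P'f$ does not depend on $r$, $u$ is a hidden tilt. Lemma 1 then gives $dP'=h_u\,dP$.

Conversely, let $u$ be a hidden tilt with $\inf u>0$, scaled so that $Eh_u=1$. Let $p_r(z\mid X)$ be a jointly measurable version of $P(Z_r=z\mid\mathcal F_{r+\ell})$. In a new population, give the record the law $h_u\,dP$. Using one independent uniform variable, generate $Z'$ so that, on $\{T_2>r\}$, the conditional law of $Z'_r$ given $X$ is

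$$p'_r(z\mid X)=\frac{u(r,z)\,p_r(z\mid X)}{\sum_yu(r,y)\,p_r(y\mid X)} .$$

For $f\in\mathcal V_r$, the function $fp'_r(z\mid X)$ also lies in $\mathcal V_r$. Therefore

$$P'_{r,z}f=E\{h_uf\,p'_r(z\mid X)\}=E\{u(r,Z_r)f\,p'_r(z\mid X)\}=u(r,z)P_{r,z}f .$$

Keep $M$ and the invitation mechanism, and take $\pi'=\pi\,(\inf u)/u$. Then $\pi'(r,z)P'_{r,z}=(\inf u)\,\pi(r,z)P_{r,z}$, so the law of the data is unchanged.

Under $h\,dP$, the CIF is $E\{hI(T_1\le t)\mid T_2>a\}/E(h\mid T_2>a)$. It equals the true CIF exactly when the covariance in (a) is zero. For any hidden tilt $u$, the function $1+\varepsilon u$ is a hidden tilt that is bounded below by a positive number when $\varepsilon$ is small, and $h_{1+\varepsilon u}=1+\varepsilon h_u$. This proves (a). It also shows that the law of the record is identified exactly when every $h_u$ is constant.

If $h_u=c$, then $\sum_z\{u(r,z)-c\}P_{r,z}=0$ on $\mathcal V_r$, and A.3 gives $u=c$. This proves (b). ∎

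**Proof of Theorem 2.** Let $u$ be a hidden tilt, and choose a pair $r<s$ in its set $\mathcal A$ at which the hypothesis holds. By Lemma 2, it suffices to show that $u$ is constant across classes at one of these two ages.

(a) Take $f=I(T_1>s,T_2>s)$ in (4). This event has positive probability by A.3. Hence $u(r,\cdot)$ and $u(s,\cdot)$ take the same value $c$ on the disease-free class. For $f$ supported on $\mathcal O$, (4) now reads $E[\{c-u(s,Z_s)\}f]=0$. Distinguishability gives $u(s,\cdot)=c$.

(b) Conditional on $\{T_1\le r,T_2>s\}$, let $p_{yz}$ be the law of $(Z_r,Z_s)$. Let $\alpha_y$ be the law of $T_1$ given $Z_r=y$, and $\eta_z$ the law of $T_2\wedge(r+\ell)$ given $Z_s=z$. Use (4) with product functions of these two ages on this event. The Markov property gives

$$\sum_{y,z}p_{yz}\{u(r,y)-u(s,z)\}\;\alpha_y\otimes\eta_z=0 .$$

The product measures are linearly independent, so $u(r,y)=u(s,z)$ whenever $p_{yz}>0$. By connectedness, $u$ takes a single value $c$ on the diagnosed classes at both ages. For $f$ supported on $\mathcal O$, (4) then reads $E[\{u(r,Z_r)-c\}f]=0$. Hence $u(r,\cdot)=c$.

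For the last assertion, reweight the population by any positive function $v(Z_{c_L})$ with mean one. By the Markov property, the law of the future given $Z_r$ is unchanged. The probability of $Z_r=z$ is multiplied by $u(r,z)=E\{v(Z_{c_L})\mid Z_r=z\}$, which lies between $\min v$ and $\max v$. With $\pi'=\pi\,(\min v)/u$, the joint law of $R$, $D$, $W$, the disease status at $R$ and the subsequent record is unchanged. The class probabilities at $c_L$ can thus be any positive vector summing to one. ∎

**Proof of Theorem 3.** Put $Y=(T_1,T_2,\Lambda)$, and let $\mathcal G_c$ be generated by $Y$ before age $c$. Lemma 1 applies with $Y$ as the record.

Participation depends on $(Y,N)$ only through $Y$. Hence $N$ remains conditionally Poisson among those recruited at age $r$. Let $b<r+\ell$ with $b\le\tau$. Let $F$ be an event determined by $(T_1,T_2)$ before $b$, and let $g$ be a nonnegative vector of step functions on $[0,b)$. Then

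$$E^*\Big[I(F)\,e^{-\int g^\top dN}\,\Big|\,R=r\Big]=E^*\Big[I(F)\,e^{-\int(1-e^{-g})^\top\Lambda\,dt}\,\Big|\,R=r\Big],$$

where $1-e^{-g}$ is taken componentwise.

The data determine the left side. They therefore determine, on an open set of arguments, the joint Laplace transform on $F$ of the integrals of $\Lambda$ over finitely many disjoint intervals. By analyticity and right-continuity, they determine the law of $Y$ on $\mathcal G_{r+\ell}$ among those recruited at $r$. The same argument shows that the population law of the record determines the population law of $Y$.

If a primed model generates the same data, it follows that, for almost every $r$,

$$dP'=u(r,Z_r)\,dP\quad\text{on }\mathcal G_{r+\ell}\text{ restricted to }\{T_2>r\},\qquad u=\frac{\bar\pi'\,\pi}{\bar\pi\,\pi'} .$$

For $r<s<r+\ell$, both $u(r,Z_r)$ and $u(s,Z_s)$ are $\mathcal G_{r+\ell}$-measurable densities of the same measure on $\{T_2>s\}$. They are therefore equal there, and $u$ is a permanent trait. If it is constant, Lemma 1 gives $P'=P$.

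Conversely, let $u$ be a nonconstant permanent trait. After a strictly increasing transformation we may assume $1<u<2$. Apply Lemma 1 to $h_r=u(r,Z_r)I(T_2>r)$. It gives a function $h(Y)\in(1,2)$ whose conditional expectation given $\mathcal G_{r+\ell}$ is $u(r,Z_r)$ on $\{T_2>r\}$. In particular, $h$ is not constant.

Give $Y$ the law proportional to $h\,dP$, keep the Poisson mechanism, and set $\pi'=\pi/u$. The law of the data is unchanged. The law of $Y$ has changed, and hence so has the law of the record. ∎

## Appendix 2: Proof of Theorem 4

### Part (a)

**A maximal inequality.** Let $U_1,\dots,U_m$ be independent right-continuous processes on $[0,\tau]$, each with total variation at most $c$ and $\sup_t|U_i(t)|\le\sigma\le c$. Then

$$E\sup_t\Big|\frac1m\sum_i\{U_i(t)-EU_i(t)\}\Big|^2\le\frac{c'\sigma^2\log(2c/\sigma)}{m}\tag{12}$$

for a universal constant $c'$. Indeed, if $\bar V$ is the average of the variation functions of the $U_i$, then

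$$m^{-1}\sum_i\{U_i(t)-U_i(s)\}^2\le2c\,|\bar V(t)-\bar V(s)|.$$

The empirical $L^2$ covering number at radius $\varepsilon$ is therefore at most $1+2c^2/\varepsilon^2$. Symmetrization and Dudley's entropy bound give (12). We apply it conditionally on the recruitment ages.

Let $r_B$ be the midpoint of bin $B$, and let a bar denote a bin mean. Put

$$\|x\|_n^2=\sum_B\frac{n_B}{n}\sup_t|x_B(t)|^2,\qquad \delta_n^2=\frac Hn+\frac1{H^2}=o(n^{-1/2}).$$

With probability tending to one, every $n_B$ is at least a constant times $n/H$. Below, $f$ is a feature or one of the $f_{t,j}$.

**Step 1: the estimated matrices.** By (3) and A.4, the functions $\beta,\Gamma,\Omega,\gamma_f,\omega_f$ are bounded and Lipschitz within bands, uniformly in $t$. They also have uniformly bounded variation in $t$.

The matrix $\Omega$ is uniformly positive definite. To see this, take $g=\lambda^\top\phi_j$ with $|\lambda|=1$. By (5) and the Cauchy–Schwarz inequality,

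$$(P_ag^2)^2=\{E^*(qg^2\mid R=r)\}^2\le\|g\|_\infty^2\,\lambda^\top\Omega(r)\lambda .$$

The left side is bounded away from zero, because the features are linearly independent.

By (12), the bin means of the bounded variables involved differ from their regression functions at $r_B$ by $O_p(\delta_n)$ in $\|\cdot\|_n$. For the finitely many variables that do not depend on $t$, Hoeffding's inequality also shows that the largest error over bins is $o_p(1)$. All matrix inversions therefore take place where they are Lipschitz, with probability tending to one.

Minimizing (6) over $\beta_B$ gives $\widehat\beta_B=\widehat\Xi_BA_j\nu$ and leaves $n\,\nu^\top\widehat\Sigma\nu$, where

$$\widehat\Sigma=\sum_B(n_B/n)A_j^\top\widehat K_BA_j .$$

In the first pass, $\widehat\Sigma$ converges at rate $\delta_n$ to a positive semidefinite matrix. By (R), the null space of this limit is spanned by $\mu$. Since $\iota^\top\mu=1$, the limit is positive definite on $\iota^\perp$. Hence the pilot estimate of $\mu$ has error $O_p(\delta_n)$. The $\tilde\beta_B$ are then uniformly consistent, with error $O_p(\delta_n)$ in $\|\cdot\|_n$.

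The estimates $\widehat\Omega_B$ and $\widehat\omega_{f,B}$ are quadratic in $\tilde\beta_B$, with bin means as coefficients. Therefore, in the second pass,

$$\|\widehat K_B-K(r_B)\|_n+\|\widehat L_{f,B}-L_f(r_B)\|_n+|\widehat\Sigma-\Sigma|=O_p(\delta_n).\tag{13}$$

With probability tending to one, $\widehat K_B$ and $\widehat L_{f,B}$ are uniformly bounded.

**Step 2: variation of $\beta$ within bins.** Let $\bar\beta_B$ be the bin mean of $\beta(R_i)$. The difference $\overline{qf}_B-\widehat\gamma_{f,B}\bar\beta_B$ is the bin mean of

$$\{f(X_i)W_i^{\circ\top}-\gamma_f(R_i)\}\{\beta(R_i)-\bar\beta_B\}+\{\gamma_f(R_i)-\gamma_f(r_B)\}\{\beta(R_i)-\bar\beta_B\}.$$

The second term is $O(H^{-2})$. The first is conditionally centred and is $O(H^{-1})$, so by (12) its bin mean has norm $O_p[\{\log H/(nH)\}^{1/2}]$. Thus

$$\widehat\gamma_{f,B}\bar\beta_B=\overline{qf}_B+\rho_{f,B},\qquad \widehat\Gamma_B\bar\beta_B-A_j\mu=\bar\xi_B+\rho_B,\tag{14}$$

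where $\|\rho_f\|_n$ and $\|\rho\|_n$ are $o_p(n^{-1/2})$. Also $\|\bar\xi\|_n=O_p(\delta_n)$, because $E^*(\xi\mid R)=0$.

**Step 3: the expansion of $\widehat\mu$.** The normal equations give $\widehat\mu-\mu=-\widehat\Sigma^-\widehat\Sigma\mu$. Since $\widehat K_B\widehat\Gamma_B=0$, (14) gives

$$-\widehat\Sigma\mu=\sum_B\frac{n_B}{n}A_j^\top\widehat K_B(\bar\xi_B+\rho_B).$$

By (13) and the Cauchy–Schwarz inequality, replacing $\widehat K_B$ by $K(r_B)$ costs $O_p(\delta_n^2)$. Replacing $K(r_B)$ by $K(R_i)$ inside the bin means costs $O_p(n^{-1/2}H^{-1})$. Hence

$$\widehat\mu-\mu=n^{-1}\sum_i\psi_i+o_p(n^{-1/2}).$$

**Step 4: the expansion of $\widehat G_1$.** By (7), the bin mean of $\widehat w_if(X_i)$ is $\widehat L_{f,B}A_j\widehat\mu$. Since $\widehat L_{f,B}\widehat\Gamma_B=\widehat\gamma_{f,B}$, (14) shows that it equals

$$\overline{qf}_B+\rho_{f,B}-\widehat L_{f,B}(\bar\xi_B+\rho_B)+\widehat L_{f,B}A_j(\widehat\mu-\mu).$$

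Subtract $P_af$ and average over the bins of band $j$. In the term containing $\bar\xi_B$, replace $\widehat L_{f,B}$ by $L_f(r_B)$ and then by $L_f(R_i)$. By (13) and (12), the errors are $O_p(\delta_n^2)$ and $O_p(n^{-1/2}H^{-1}\sqrt{\log H})$, uniformly in $t$.

The band average of $\widehat L_{f,B}$ converges uniformly to $E^*\{L_f(R)\mid R\in\mathcal I_j\}$. The terms $qf-P_af-L_f(R)\xi$ are centred given $R$, so $n_j/n$ may be replaced by its limit. Summing over $j$ proves (9).

**Step 5: weak convergence and coverage.** The process $\Psi(t)$ is bounded, right-continuous and of uniformly bounded variation. The covering bound used for (12) therefore holds for every finitely supported measure. By the uniform entropy criterion, $\{\Psi(t)\}$ is a Donsker class (van der Vaart and Wellner, 1996, Theorem 2.5.2). With (9), this gives weak convergence.

Steps 1–4 imply that

$$\sup_tn^{-1}\sum_i\{\widehat\Psi_i(t)-\Psi_i(t)\}^2=o_p(1),$$

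and that the $\widehat\Psi_i$ are uniformly bounded, with uniformly bounded variation, with probability tending to one. Thus $s^2(t)$ is uniformly consistent. Dudley's bound, applied conditionally on the data, also gives

$$\sup_t\Big|n^{-1/2}\sum_i\zeta_i\{\widehat\Psi_i(t)-\Psi_i(t)\}\Big|=o_p(1).$$

For a mean-zero Donsker class, the Gaussian multiplier process converges conditionally to the same limit as the empirical process (ibid., Theorem 2.9.6). The supremum of the absolute value of a bounded, separable, centred Gaussian process with unit variance has a continuous distribution (Chernozhukov et al., 2014, Corollary 2.1). The coverage statements follow. ∎

### Part (b)

**Exhaustive sequences.** Fix bounded functions $g_1,g_2,\dots$ that include an $L^2(P)$-dense subset of every $\mathcal V(x,y)$ with rational $x<y$. Take nested partitions into bands, with $a$ as an endpoint and with mesh $\varepsilon_m\downarrow0$. Set

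$$b_j=\min(\tau,\ a_{j-1}+\ell-\varepsilon_m).$$

Let $\mathcal S_m(r)$ be the span of the features used at age $r$ in system $m$. The sequence is *exhaustive* if $\mathcal S_m(r)$ contains $\mathcal S_{m-1}(r)$ and all of $g_1,\dots,g_m$ that belong to $\mathcal V_{(j)}$. Such sequences exist, because $\mathcal V_{(j)}$ grows under refinement at each age.

By (11), for $r\le s<r+\ell$,

$$\bigcup_m\{\mathcal S_m(r)\cap\mathcal S_m(s)\}\ \text{ is dense in }\mathcal V_r\cap\mathcal V_s\text{ in }L^2(P).\tag{15}$$

**Identification implies (R).** By (3), $\Gamma(r)$ is the matrix with columns $P_{r,z}\phi_j$, multiplied by a $k\times k$ matrix with bounded inverse. For large $m$, the functions of Lemma 2, chosen among the $g_l$, lie in the span of the features of every band that meets their interval $U$. Hence the first half of (R) holds for large $m$.

For such $m$, consider a vector $\nu$ with $A_j\nu$ in the column space of $\Gamma(r)$ for almost every $r$. Regard it as a linear functional on the span of all the features. There is a bounded measurable $u$, unique almost everywhere, with

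$$\nu(f)=\sum_zu(r,z)P_{r,z}f,\qquad f\in\mathcal S_m(r).$$

Let $\mathcal N_m$ be the finite-dimensional space of these functions $u$. Restricting $\nu$ shows that $\mathcal N_{m+1}\subset\mathcal N_m$, so the spaces are eventually all equal.

Let $u$ belong to every $\mathcal N_m$. For $r$ and $s$ in a set of full measure, (4) then holds for all $f\in\mathcal S_m(r)\cap\mathcal S_m(s)$ and all $m$. By (15), $u$ is a hidden tilt. If the law of the record is identified, Theorem 1(b) makes $u$ constant. So $\mathcal N_m$ eventually contains only constants, which is the second half of (R).

**(R) implies identification.** For a hidden tilt $u$, the vector $\nu=E(h_u\phi)$ satisfies the column-space condition. It is therefore a multiple of $\mu$. The first half of (R) then forces $u$ to be constant, and Theorem 1(b) applies. ∎

## Appendix 3: Proof of Theorem 5

Here $W^\circ=W$, and

$$q=\frac{\bar\pi(R)}{P(T_2>a)\,\pi(R,Z_R)} .$$

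This weight is the same for every system, and it is bounded above and away from zero. For any integrable function $F$ of the data,

$$E^*(qF\mid R=r)=E\{F(r,Z_r,X)I(T_2>r)\}/P(T_2>a).\tag{16}$$

Consider only systems that satisfy (R). If $f=\lambda^\top\phi_j$, then $L_f=\lambda^\top$. The influence function $\Psi^{(m)}$ of $\widehat G_1(t)$ in system $m$ is therefore the linear combination of $\psi$ that corresponds to $f_t=I(T_1\le t,T_2>a)$.

**Scores.** Take $Z$ in the form constructed in the proof of Theorem 1, with $u\equiv1$. This changes neither the data nor $P$. Perturb the model in three ways:

- multiply $dP$ by $1+\varepsilon h(X)$ and renormalize;
- multiply $p_r(z\mid X)$ by $1+\varepsilon s_0(r,z,X)$, where $s_0$ uses only the record before $r+\ell$ and $\sum_zp_r(z\mid X)s_0(r,z,X)=0$;
- replace $\pi$ by $\pi\{1+\varepsilon v(r,z)\}/2$.

The functions $h,s_0,v$ are bounded. These paths satisfy A.1–A.2 for small $\varepsilon$. Up to centring, the score of the data is

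$$E(h\mid\mathcal F_{r+\ell})\big|_{r=R}+s_0+v .$$

Let $\mathcal T$ be the closure in $L^2(P^*)$ of the linear space of these scores.

We show that $\Psi^{(m)}$ converges to a gradient of the CIF that lies in $\mathcal T$. The variance of such a gradient is the information bound. That is, it bounds from below both the asymptotic variance of regular estimators and the local asymptotic minimax risk (van der Vaart, 1998, Theorems 25.20 and 25.21).

**A decreasing sequence of spaces.** Let $\mathcal T_m$ consist of the mean-zero $S\in L^2(P^*)$ such that

$$E^*(S\xi\mid R)+\Gamma(R)\dot\beta(R)=A_j\dot\nu\tag{17}$$

for some function $\dot\beta$ and some $\dot\nu\in\iota^\perp$. Multiplying (17) by $\Sigma^-A_j^\top K(R)$ and taking expectations gives $\dot\nu=E^*(S\psi)$. So $\mathcal T_m$ is the kernel of the continuous map

$$S\mapsto K(R)\{E^*(S\xi\mid R)-A_jE^*(S\psi)\},$$

and it is closed. Regarding $\dot\nu$ as a functional and restricting it shows that $\mathcal T_{m+1}\subset\mathcal T_m$.

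Differentiating (5) along a path shows that its score satisfies (17), with $\dot\nu$ equal to the derivative of $\mu$. Hence every $\Psi^{(m)}$ is a gradient of the CIF, and $\widehat G_1(t)$ is regular along these paths.

Next, $\Psi^{(m)}\in\mathcal T_m$. Indeed, $\Psi^{(m)}=\xi^\top KA_jx$ for some $x\in\iota^\perp$. Since $KA_j\mu=0$,

$$E^*(\Psi^{(m)}\xi\mid R)=(\Omega-A_j\mu\mu^\top A_j^\top)KA_jx=A_jx-\Gamma\,\Xi A_jx,$$

which has the form (17).

For $m'\ge m$ and $S\in\mathcal T_{m'}$, both $E^*(S\Psi^{(m)})$ and $E^*(S\Psi^{(m')})$ equal $\dot\nu(f_t)$. Thus $\Psi^{(m')}$ is the orthogonal projection of $\Psi^{(m)}$ onto $\mathcal T_{m'}$. The variances therefore decrease, and $\Psi^{(m)}$ converges in $L^2(P^*)$ to a gradient that lies in $\bigcap_m\mathcal T_m$.

**The intersection is contained in $\mathcal T$.** Let $S\in\bigcap_m\mathcal T_m$. Mean-zero functions of $R$ belong both to $\mathcal T$ and to every $\mathcal T_m$, so we may assume $E^*(S\mid R)=0$.

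The functionals $\dot\nu$ for different $m$ extend one another. By (R), the function $\dot\beta$ in (17) therefore does not depend on $m$. It is square-integrable, because $\dot\beta=\Xi\{A_j\dot\nu-E^*(S\xi\mid R)\}$. Put

$$v(r,z)=\dot\beta_z(r)/q(r,z),\qquad S'=S+v,\qquad h_r=I(T_2>r)\sum_zp_r(z\mid X)\,S'(r,z,X).$$

By (16), $h_R\in L^2(P^*)$ and $h_r\in L^2(P)$ for almost every $r$. By (16) and (17),

$$E(h_rf)=P(T_2>a)\,\dot\nu(f)\qquad\text{for almost every }r,\text{ all }m\text{ and all }f\in\mathcal S_m(r).$$

In view of (15), the $h_r$ satisfy the hypothesis of Lemma 1. Let $h$ be given by (10). For each $x>c_L$, the function $hI(T_2>x)$ involves finitely many of the $h_r$, so it lies in $L^2(P)$.

Now decompose

$$S=h_R+(S'-h_R)-v .$$

Up to centring, each term is an $L^2(P^*)$ limit of scores.

- For $v$, truncate.
- The term $S'-h_R$ has average zero under $p_r(\cdot\mid X)$. Truncating and recentring it gives admissible functions $s_0$.
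- For $h_R$, let $c_L<x<c_L+\ell$. On $\{T_2>r\}$ we have $E\{hI(T_2>x)\mid\mathcal F_{r+\ell}\}=h_rI(T_2>x)$. Bounded truncations of $hI(T_2>x)$ therefore give scores that converge to $h_RI(T_2>x)$. As $x\downarrow c_L$, this converges to $h_R$ by dominated convergence.

Hence $S\in\mathcal T$. The limit of $\Psi^{(m)}$ is thus the efficient influence function, which completes the proof. ∎
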